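# The Maximal Breakdown Value of a Continuous Estimate of N Locations

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the sense of Gallegos, an estimate of $N$ locations in $\mathbb R^d$ breaks down when all its components do. We determine the largest breakdown value of a continuous, translation equivariant estimate based on $n$ distinct observations. It is $1-\frac1n\lfloor\frac n{\rho+1}\rfloor$, where $\rho$ is the largest $r$ with $dr-(d-1)\sigma(r)\le N$ and $\sigma(r)$ is the least digit sum of $r$ in a prime base.

**Key Words:** Cluster analysis, outliers, breakdown value, continuity, configuration spaces

**AMS Subject Classification:** Primary 62F35; secondary 62H30, 55R80

## 1 Introduction

Two things may be asked of an estimate of the $N$ centres of a mixture. It should withstand contaminations, and it should not jump when the observations move slightly. This paper determines how far the two are compatible.

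We measure robustness as Gallegos [10], Section 5, does for her minimum covariance determinant clustering estimator (MCDC). A vector of $N$ locations has broken down only when every component has been carried to infinity. The values she states for the MCDC tend to $1/2$. For a general translation equivariant estimate, her Theorem 5.3, which rests on [15], bounds the breakdown value of the weakest component by $\lfloor\frac{n+1}2\rfloor/n$. This leaves open how robust the whole vector can be. Later work such as [11] and [13] is mainly concerned with the failure of a single component.

If the estimate may jump, as the MCDC can where two configurations tie, the answer is about $N/(N+1)$. This is the counting principle behind list-decodable estimation [3], [6]. On the line, order statistics reach this value continuously. For $N=1$, the coordinatewise median does so in every dimension.

We show that in general continuity costs roughly a factor $d$ in the number of components. Let $\sigma(r)$ be the least digit sum of $r$ in a prime base, and let $\rho$ be the largest $r$ with $dr-(d-1)\sigma(r)\le N$. Then the maximal breakdown value of a continuous, translation equivariant estimate is exactly
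$$1-\frac1n\Big\lfloor\frac n{\rho+1}\Big\rfloor$$
at every set of $n$ distinct observations. Thus $d$ continuous components are no more robust than one, whereas $d+1$ of them reach about $2/3$. In the plane, as $n\to\infty$, nine components reach $5/6$, and ten, eleven or twelve reach $6/7$.

That topology can force a statistical procedure to be unstable was stressed by Ellis [8]. For the impossibility of ordering point clouds continuously, see [7]. We know of no earlier result of this kind on the breakdown value of a vector of locations.

The digit sums come from the lower bound of Vassiliev [17] and Karasev [14] for the Schwarz genus of the space of $r$ distinct points. That bound has recently been proved sharp [18], [19]. Our construction shares the strategy of those papers, which is to work one prime at a time, as Özaydin [16] did, and in the stable range.

Their theorem does not yield an estimate, however. It concerns a fixed number of distinct points, on which the symmetric group acts freely. An estimate must stay continuous while groups of observations form, collide and dissolve. At a collision the relevant coverings branch, and the stable transfer is not available. Our main step is to show that collisions nevertheless require no additional component.

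Section 2 states the result and Section 3 collects the tools. In Section 4 we label $r$ points that may collide, and in Section 5 we compute the breakdown value. Section 6 shows that uniformly continuous estimates obey a bound with $\lceil N/d\rceil$ in place of $\rho$.

### 1.1 General notation and results

We write $1..r$ for $\{1,\dots,r\}$, $\mathfrak S_r$ for the symmetric group, and $t_+$ for $\max\{t,0\}$. Maps between spaces are continuous. For a prime $p$, let $D_p(r)$ be the digit sum of $r$ in base $p$. Put
$$\sigma(r):=\min_pD_p(r),\qquad \kappa(r):=r-\sigma(r),\qquad \nu(r):=r+(d-1)\kappa(r).$$
By Legendre's formula, the exponent of $p$ in $r!$ is $(r-D_p(r))/(p-1)$. This has three consequences.

(a) $\kappa$ is nondecreasing. Hence $\nu$ is strictly increasing, and $\nu(1)=1$.

(b) $2\kappa(r)\ge r$ for $r\ge2$. Take $p=3$ if $r=3$, and $p=2$ otherwise.

(c) Write $r$ as a sum of $D_p(r)$ powers of $p$. The number of ordered partitions of $1..r$ into parts of these sizes is prime to $p$.

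### 1.2 Preliminaries

(a) *Averaging.* Let $M$ be a finite simplicial complex. For each $x$ in a metric space, let $u\mapsto v(x,u)$, $0<u<1$, be a step function whose values are vertices of one simplex. Denote by $\int v(x,u)\,du$ the point whose barycentric coordinate at $w$ is the measure of $\{u\mid v(x,u)=w\}$. Suppose that, whenever $x_k\to x$, we eventually have $v(x_k,u)=v(x,u)$ for all but finitely many $u$. Then the integral is continuous in $x$, by dominated convergence.

(b) *Genus.* Let $F(r)$ be the space of $r$-tuples of distinct points of $\mathbb R^d$. The genus of a free $\mathfrak S_r$-space is the least number of invariant open sets that cover it and admit equivariant maps to $\mathfrak S_r$. It is at most $k+1$ if the space maps equivariantly to a free complex of dimension $k$. By [17] and [14], the genus of $F(r)$ is at least $(d-1)(r-D_p(r))+1$ for every prime $p$. Hence:

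(1) If $F(r)$ maps equivariantly to a free complex of dimension $k$, then $k\ge(d-1)\kappa(r)$.

(c) For $r\ge2$ there is a bounded equivariant map $\zeta:F(r)\to F(r)$ with $\|\zeta_i-\zeta_j\|\ge1$ for $i\ne j$. First rescale $y$ so that $\min_{i\ne j}\|y_i-y_j\|_\infty=1$. Then let the $l$-th coordinate of $\zeta_i$ be the measure of $\{t\le y_{il}\mid \min_k|t-y_{kl}|\le\frac12\}$.

(d) *Stabilization.* Let $Q=\varinjlim\Omega^k\Sigma^k$. For a compact polyhedron $Y$, let $Y_+$ be $Y$ with a base point added. Let $A(Y)$ be the space of pairs consisting of a point of $Q(Y_+)$ and a path from its image in $Q(S^0)$ to the identity.

Then $A$ is a continuous functor that preserves inclusions. There is a natural map $\iota:Y\to A(Y)$, and $A(\mathrm{pt})$ is contractible. The splitting $Q(Y_+)\simeq Q(Y)\times Q(S^0)$ identifies $\iota$ with $Y\to Q(Y)$. So Freudenthal's theorem ([12], Corollary 4.24) gives:

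(2) If $Y$ is $(k-1)$-connected, $k\ge1$, then $\iota$ is $(2k-1)$-connected.

## 2 The Problem

### 2.1 Background

Let $\mathcal S_n$ be the space of $n$-element subsets of $\mathbb R^d$. The distance between two sets is the largest displacement under the best matching. An *estimate of locations* is a function $\mathbf m=(\mathbf m_1,\dots,\mathbf m_N)$ from $\mathcal S_n$ to $(\mathbb R^d)^N$. It is *translation equivariant* if $\mathbf m_j(S+v)=\mathbf m_j(S)+v$ for all $j$, $S$ and $v$. Following [10], (41), its breakdown value at $S$ is
$$\epsilon_N(\mathbf m,S):=\min\Big\{\frac an\;\Big|\;\sup_O\,\min_{j\in1..N}\|\mathbf m_j(S)-\mathbf m_j(O)\|=\infty\Big\},$$
where $O\in\mathcal S_n$ ranges over the sets with $\#(O\cap S)\ge n-a$. Put
$$\rho:=\max\{r\ge1\mid\nu(r)\le N\}.$$

### 2.2 Theorem

Let $n,d,N\ge1$.

(a) Every continuous, translation equivariant estimate $\mathbf m$ satisfies, at every $S\in\mathcal S_n$,
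$$\epsilon_N(\mathbf m,S)\le1-\frac1n\Big\lfloor\frac n{\rho+1}\Big\rfloor .$$

(b) There is such an estimate with equality at every $S$. If $n>\rho$, it may also be chosen equivariant under multiplication by positive scalars.

### 2.3 Remarks

(a) Since $1\le\sigma(r)\le\log_2(r+1)$, we have $\lceil N/d\rceil\le\rho\le N/d+\log_2(N+1)$. Moreover, $\rho=\lceil N/d\rceil$ whenever $\lceil N/d\rceil+1$ is a prime power. The table shows the number $\nu(r)$ of components needed for the asymptotic breakdown value $r/(r+1)$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $d=2$ | 1 | 3 | 5 | 7 | 9 | 10 | 13 | 15 | 17 | 18 |
| $d=3$ | 1 | 4 | 7 | 10 | 13 | 14 | 19 | 22 | 25 | 26 |

(b) The case $r=2$ shows the mechanism. Suppose that the data form two tight groups at $v$ and $-v$. Either could be the original one, so each needs a component near it. But turning $v$ into $-v$ restores the data, so the components must take turns. The Borsuk–Ulam theorem then forces at least $d+1$ of them.

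(c) Theorem 2.2(b) is an existence statement. We make no claim about the efficiency or the computational cost of the estimate.

## 3 Technical results

The first lemma is the source of our upper bounds.

### 3.1 Lemma

Let $r\ge2$, $b\ge1$, $C\ge0$, and $z:=(2C+2)\zeta$. Let $g_j:F(r)\to\mathbb R^d$, $j\in\Lambda$, be finitely many symmetric maps. Suppose that, for all $y$ and $i$, at least $b$ of the points $g_j(y)$ lie within distance $C$ of $z_i(y)$. Then $\#\Lambda\ge rb+(d-1)\kappa(r)$.

**Proof.** For $0<u<1$, the sets
$$\Lambda_i(y,u):=\{j\mid\|g_j(y)-z_i(y)\|<C+u\},\qquad i\in1..r,$$
are disjoint, have at least $b$ elements each, and increase with $u$. Averaging maps $F(r)$ equivariantly to the order complex of all such $r$-tuples of sets. This complex is free and has dimension at most $\#\Lambda-rb$. Apply (1). □

The next lemma is a form of the connectivity of deleted products [4].

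### 3.2 Lemma

Let $P$ be a convex polytope with disjoint nonempty faces $P_1,\dots,P_s$, and let $N\ge s$. The set $Y$ of all $\lambda\in P^N$ such that each $P_a$ contains some $\lambda_j$ is $(N-s-1)$-connected.

**Proof.** If $s=0$, then $Y$ is convex. If $N=s$, it is nonempty. Otherwise we use induction on $N$. Let $Y'$ be the corresponding subset of $P^{N-1}$, and let $Y'_a\supseteq Y'$ be the one obtained by omitting the face $P_a$. Then $Y$ is the union of the subcomplexes
$$V_a:=(Y'\times P)\cup(Y'_a\times P_a).$$
Moving the last coordinate linearly to a point of $P_a$ shows that $V_a\simeq Y'_a$. So $V_a$ is $(N-s-1)$-connected. Any two of the $V_a$ meet in the same set $Y'\times P$, which is $(N-s-2)$-connected. A union of two $k$-connected complexes with $(k-1)$-connected intersection is $k$-connected ([5], Lemma 10.3), and the claim follows. □

### 3.3 Definition

Fix $r\le N$ and put $G:=\mathfrak S_r$. Let $\Delta$ be the simplex of probability vectors on $1..r$, with $G$ permuting the coordinates. For a partition $\pi$ of $1..r$, let
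$$Y(\pi):=\{\lambda\in\Delta^N\mid\text{each block of }\pi\text{ contains the support of some }\lambda_j\}.$$

A finite simplicial $G$-complex $M$ is *marked* if partitions of $1..r$ are assigned equivariantly to its vertices, subject to two conditions for each simplex $\alpha$.

(i) The partitions at the vertices of $\alpha$ are linearly ordered by refinement. We call the coarsest one $\pi(\alpha)$ and its number of blocks $s(\alpha)$.

(ii) The stabilizer $H_\alpha$ fixes every vertex of $\alpha$ and maps every block of $\pi(\alpha)$ onto itself.

Let $Y_\alpha$ be the set of fixed points of $H_\alpha$ in $Y(\pi(\alpha))$. If $\beta$ is a face of $\alpha$, then $Y_\beta\subseteq Y_\alpha$. By Lemma 3.2, applied to the polytope of fixed points in $\Delta$, the space $Y_\alpha$ is $(N-s(\alpha)-1)$-connected.

A $G$-map $\varphi:M\to\Delta^N$ is *admissible* if $\varphi(\alpha)\subseteq Y(\pi(\alpha))$ for all $\alpha$. By equivariance, this is the same as $\varphi(\alpha)\subseteq Y_\alpha$.

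### 3.4 Lemma

A marked complex $M$ has an admissible map in each of the following cases.

(a) $\dim\alpha\le N-s(\alpha)$ for all $\alpha$.

(b) $\dim\alpha\le2(N-s(\alpha))-1$ for all $\alpha$, and there is a $G$-map $\psi:M\to A(\Delta^N)$ with $\psi(\alpha)\subseteq A(Y_\alpha)$ for all $\alpha$.

**Proof.** We proceed by dimension. We treat one simplex $\alpha$ in each orbit and extend by equivariance. This is consistent because $H_\alpha$ acts trivially on $\alpha$, $Y_\alpha$ and $A(Y_\alpha)$.

In case (a), the map already defined on $\partial\alpha$ extends to $\alpha$ within $Y_\alpha$, by the connectivity of that space.

In case (b), we construct $\varphi$ together with a homotopy from $\iota\varphi$ to $\psi$ that keeps each $\alpha$ within $A(Y_\alpha)$. By (2), the map $\iota:Y_\alpha\to A(Y_\alpha)$ is at least $(\dim\alpha)$-connected. Hence both $\varphi$ and the homotopy extend from $\partial\alpha$ to $\alpha$. □

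The last tool is the usual transfer argument, cf. [1], Chapter 4.

### 3.5 Lemma

Let $W$ be a finite group and $E$ a finite free $W$-complex. Let $\Phi$ be a finite $W$-set whose orbit sizes have greatest common divisor 1. Then there is a $W$-map $E\to A(\Phi)$.

**Proof.** Let $R=[E/W,Q(S^0)]$ be the stable cohomotopy ring. The homotopy classes of $W$-maps $E\to Q(\Phi_+)$ form an $R$-module under composition. The collapse $\Phi_+\to S^0$ maps this module linearly onto an ideal $J\subseteq R$.

For an orbit $\Phi'$, embed the covering $E\times_W\Phi'$ fibrewise in $(E/W)\times\mathbb R^k$. The Pontryagin–Thom collapse then gives a $W$-map $E\to Q(\Phi_+)$ whose image in $R$ has degree $\#\Phi'$ on every component of $E/W$. Hence $J$ contains an element of degree 1 on every component.

Elements of degree 0 on every component are nilpotent, since $E/W$ is a finite complex. So $J$ contains a unit, and $1\in J$. A $W$-map representing 1, together with a homotopy from its image to the constant map 1, is the required map. □

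## 4 Labelling points that may collide

This section is devoted to the following result.

### 4.1 Theorem

Let $N\ge\nu(r)$. There are symmetric, translation equivariant maps $f_1,\dots,f_N:(\mathbb R^d)^r\to\mathbb R^d$ such that, for all $x$ and $i$, some $f_j(x)$ lies within distance $r\sqrt d$ of $x_i$.

For $d=1$ take the order statistics, and for $r=1$ the point itself, repeated as necessary. From now on, let $d,r\ge2$ and $\kappa:=\kappa(r)$. We describe an $r$-tuple by a version of the cells of Fox and Neuwirth [9] in which points may coincide.

### 4.2 Definition: types

A *type* on a finite set $B$ is a sequence $T=(R_1,\dots,R_d)$ of preorders on $B$ such that two elements are comparable under $R_l$ if and only if they are equivalent under $R_{l-1}$. Here $R_0:=B\times B$.

Let $c_l(T)$ be the number of equivalence classes of $R_l$, so that $c_1\le\dots\le c_d$. The classes of $R_d$ are the *leaves*. They form a partition $\pi(T)$ with $s(T):=c_d(T)$ blocks. We write $T\le T'$ if $R_l\subseteq R'_l$ for all $l$. Restriction to a subset preserves types and their order. We need two facts.

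(a) If $T\le T'$ and $c_l(T)=c_l(T')$ for all $l$, then $T=T'$.

Indeed, the equivalence classes agree at every level. If $(i,j)\in R'_l\setminus R_l$, then $i$ and $j$ are comparable under $R_l$, so $(j,i)\in R_l$. They are thus equivalent under $R_l'$, hence under $R_l$, which is a contradiction.

(b) A permutation fixes $T$ if and only if it maps each leaf onto itself.

This holds because each $R_l$ is a union of products of leaves, and $T$ orders the leaves lexicographically.

Let $K$ be the order complex of the types on $1..r$. By (b), it is marked by $\pi(T)$. By (a), the sum $\sum_lc_l$ decreases strictly along a chain, whence
$$\dim\alpha\le(d-1)(r-1)+r-s(\alpha).$$
Now $N\ge r+(d-1)\kappa$ and $2\kappa\ge r$. Therefore every simplex of $K$ satisfies
$$\dim\alpha\le2(N-s(\alpha))-1.\tag{3}$$

### 4.3 Lemma

If $K$ has an admissible map $\varphi$, then Theorem 4.1 holds.

**Proof.** For $x\in(\mathbb R^d)^r$ and $u>0$, define a type $T(x,u)$ recursively. Its relation $R_l$ is the transitive closure of the set of pairs $(i,j)$ that are equivalent under $R_{l-1}$ and satisfy $x_{il}\le x_{jl}+u$.

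This type increases with $u$. It is locally constant in $x$ unless $u$ equals one of the differences $x_{il}-x_{jl}$. So $\tau(x):=\int_0^1T(x,u)\,du$ is a translation invariant $G$-map to $K$. Put
$$f_j(x):=\sum_{i=1}^r\varphi_j(\tau(x))_i\;x_i .$$
These maps are symmetric and translation equivariant.

The largest type in the carrier simplex of $\tau(x)$ is $T(x,u)$ for some $u<1$. Points belonging to the same leaf of this type differ by at most $r-1$ in each coordinate. By admissibility, each leaf contains the support of some $\varphi_j(\tau(x))$, and the claim follows. □

If $r$ is a prime power, Lemma 3.4(a) applies to $K$ directly. Otherwise the dimension of $K$ is too large. We therefore first allow the map to depend on auxiliary choices, and then remove them.

### 4.4 Definition: splittings

Let $\pi$ be a partition of $1..r$ with $s$ blocks. A *splitting* of $\pi$ is an ordered partition $\Pi$ of $1..r$ into at least $s-\kappa$ nonempty unions of blocks of $\pi$. Let $\Phi(\pi)$ be the set of splittings.

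For each prime $p$ we have $s-D_p(s)\le\kappa(s)\le\kappa$. So, by 1.1(c), the group of all permutations of the blocks has an orbit in $\Phi(\pi)$ of size prime to $p$. The same then holds for each of its subgroups.

For $0\le q\le r$, define a complex $K_q$. Its vertices are

- the types $T$ with $s(T)>q$, and
- the pairs $(T,\Pi)$ with $s(T)\le q$ and $\Pi\in\Phi(\pi(T))$.

A set of vertices is a simplex if their types are distinct and form a chain, and vertices with equal leaf partitions carry equal splittings.

Thus $K_0=K$. Each $K_q$ is marked by the leaf partitions. A simplex of $K_q$ has the same dimension, partition and stabilizer as the underlying chain in $K$. In particular, (3) holds in $K_q$.

### 4.5 Proposition

$K_r$ has an admissible map.

**Proof.** We map $K_r$ to a smaller marked complex $Z$, which retains only the relations inside the parts of the splittings.

*The complex $Z$.* Let $D$ denote a nonempty set of pairs $(s,\Pi)$ with distinct first entries $s\in1..r$, where each $\Pi$ is an ordered partition of $1..r$. The *cells* of $D$ are the blocks of the common refinement of these partitions. For a type $T$ on $1..r$, put
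$$[D,T]:=\big(D,\ \pi(T),\ (T|E)_{E\text{ a cell of }D}\big).$$
The simplices of $Z$ are the sets $\{[D_0,T_0],\dots,[D_k,T_k]\}$ such that $D_0\subseteq\dots\subseteq D_k$, $T_0\le\dots\le T_k$, and
$$\#D_k\le r-s(T_0)+1,\qquad\sum_{B\in\Pi}\big(s(T_0|B)-1\big)\le\kappa\quad\text{for all }(s,\Pi)\in D_k.\tag{4}$$
These conditions pass to subsequences, so $Z$ is a simplicial $G$-complex. Mark $[D,T]$ by $\pi(T)$.

We check 3.3(ii). Order the vertices by requiring that $D\subseteq D'$, that $\pi(T)$ refine $\pi(T')$, and that $T|E\le T'|E$ for all cells $E$ of $D'$. This partial order is $G$-invariant, and simplices are chains. So the stabilizer of a simplex fixes its vertices.

A permutation that fixes $[D,T]$ fixes each $\Pi$ occurring in $D$, because the first entries are distinct. It therefore preserves each cell $E$ and, by 4.2(b), each leaf of $T|E$. Hence it preserves each leaf of $T$.

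*The dimension of $Z$.* Consider a simplex as above with $k+1$ distinct vertices, and fix $(s,\Pi)\in D_0$. Every cell of every $D_a$ lies in a part of $\Pi$. So the vertex $[D_a,T_a]$ is determined by $D_a$, $\pi(T_a)$ and the restrictions $T_a|B$, $B\in\Pi$. In the sum
$$\Psi_a:=-\#D_a+s(T_a)+\sum_{B\in\Pi}\ \sum_{l<d}\big(c_l(T_a|B)-1\big),$$
every term is nonincreasing in $a$. If no term changes in some step, then by 4.2(a) the vertex does not change. So $\Psi_a$ decreases strictly, and (4) gives
$$k\le(\#D_k-1)+s(T_0)-s(T_k)+(d-1)\kappa\le\nu(r)-s(T_k)\le N-s(T_k).$$
By Lemma 3.4(a), $Z$ has an admissible map.

*The map $K_r\to Z$.* Identify a point $\xi\in K_r$ with a step function $t\mapsto(T(t),\Pi(t))$ on $]0,1[$. This function runs through the vertices of the carrier of $\xi$ in increasing order, and it spends at each vertex a time equal to the barycentric coordinate.

Let $\omega(s,\Pi)$ be the measure of the set of $t<\frac12$ with $s(T(t))=s$ and $\Pi(t)=\Pi$. For $0<u<1$, put
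$$D(u):=\{(s,\Pi)\mid\omega(s,\Pi)>(1-u)\max\omega\}.$$
These sets are nonempty and increase with $u$. Their first entries are distinct, by the definition of $K_r$. Define
$$\chi(\xi):=\int_0^1\Big[D(u),\,T\big(\tfrac{1+u}2\big)\Big]\,du .$$

We verify (4). Let $T_0$ be the smallest type in the integrand. A pair $(s,\Pi)$ with positive weight comes from a type $T\le T_0$. Hence $s(T_0)\le s\le r$, which gives the first condition. Furthermore, $s(T_0|B)$ is at most the number of leaves of $T$ in $B$. Since $\Pi$ is a splitting of $\pi(T)$, the second condition follows.

The weights $\omega$ and the break points of the step function are continuous on each closed simplex. So $\chi$ is a $G$-map to $Z$, by 1.2(a). The carriers of $\xi$ and $\chi(\xi)$ have the same coarsest partition, namely $\pi(T(t))$ for $t$ near 1. Composing $\chi$ with the admissible map of $Z$ proves the claim. □

### 4.6 Proposition

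Let $1\le q\le r$. If $K_q$ has an admissible map, then so does $K_{q-1}$.

**Proof.** For $\xi\in K_{q-1}$, let $t(\xi)$ be the total barycentric weight of the types with exactly $q$ leaves. If $t(\xi)>0$, those types share a leaf partition $\pi_\xi$, which is locally constant in $\xi$. The fibre of the projection $K_q\to K_{q-1}$ over $\xi$ is then $\Phi(\pi_\xi)$. If $t(\xi)=0$, the fibre is a point.

*Combining the splittings.* For a partition $\pi$ with $q$ blocks, let $E_\pi$ be the subcomplex spanned by the types with leaf partition $\pi$. Let $W_\pi$ be the group of permutations of the blocks induced by the stabilizer of $\pi$ in $G$. By 4.2(b), $W_\pi$ acts freely on $E_\pi$. By 4.4 and Lemma 3.5, there is a $W_\pi$-map $E_\pi\to A(\Phi(\pi))$.

Choose such a map for one $\pi$ in each $G$-orbit, and transport it by $G$. If $t(\xi)>0$, project $\xi$ to $E_{\pi_\xi}$ by deleting all other barycentric coordinates and renormalizing. This defines, continuously and equivariantly,
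$$a(\xi)\in A(\Phi(\pi_\xi)),\qquad t(\xi)>0 .$$
Let $a'(\xi)$ be its image in $A(\mathrm{pt})$.

*Preparing the map.* Let $\varphi$ be admissible on $K_q$, and fix $0<\eta<1/(\dim K+1)$. Replace the barycentric coordinates $t_v$ by $(t_v-\eta)_+$ and renormalize. This is a $G$-map of $K_q$ that sends each simplex into itself. After precomposing $\varphi$ with it, we may assume that $\varphi$ is constant on the fibre over $\xi$ whenever $t(\xi)\le\eta$.

For these $\xi$, let $e_\xi:\mathrm{pt}\to\Delta^N$ be the map with that constant value. For $t(\xi)>0$, let $\varphi_\xi:\Phi(\pi_\xi)\to\Delta^N$ be the restriction of $\varphi$ to the fibre.

*Descending.* Choose a contraction $(\gamma_u)_{0\le u\le1}$ of $A(\mathrm{pt})$ with $\gamma_0\equiv\iota(\mathrm{pt})$ and $\gamma_1=\mathrm{id}$. Define
$$\psi(\xi):=\begin{cases}A(\varphi_\xi)\big(a(\xi)\big),&t(\xi)\ge\eta,\\[2pt] A(e_\xi)\big(\gamma_{2t(\xi)/\eta-1}(a'(\xi))\big),&\eta/2\le t(\xi)\le\eta,\\[2pt] A(e_\xi)\big(\iota(\mathrm{pt})\big),&t(\xi)\le\eta/2 .\end{cases}$$
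The formulas agree on the overlaps, so $\psi$ is a $G$-map from $K_{q-1}$ to $A(\Delta^N)$. All simplices above a simplex $\alpha$ have the same partition and stabilizer as $\alpha$. Hence $\varphi$ maps them into $Y_\alpha$, and $\psi(\alpha)\subseteq A(Y_\alpha)$. In view of (3), Lemma 3.4(b) applies. □

Propositions 4.5 and 4.6 show that $K_0=K$ has an admissible map. By Lemma 4.3, this proves Theorem 4.1.

## 5 The breakdown value

It remains to reduce the observations continuously to a few candidate locations. The order of the candidates does not matter at this stage.

### 5.1 Lemma

Let $1\le h\le n$ and $r:=\lfloor n/h\rfloor$. There is a map $L:\mathcal S_n\to(\mathbb R^d)^r/\mathfrak S_r$, equivariant under translations and positive scalars, with the following property. For every $O$ and every $h$-element subset $I\subseteq O$, some point of $L(O)$ lies within distance $3n\operatorname{diam}I$ of all points of $I$.

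**Proof.** Number the observations; the result will not depend on the numbering. For a subset $B$ with $1<\#B<n$, let $g(B)$ be its distance from the other observations. Let $b(B)$ be the least $t$ such that joining the points of $B$ at distance at most $t$ gives a connected graph. Put
$$w_B:=\min\big\{1,\ n\big(g(B)/b(B)-1\big)_+\big\}.$$
Put $w_B:=1$ for singletons and for $B=O$. These weights are continuous in the observations.

A set with positive weight is a cluster of the single-linkage hierarchy. So any two such sets are nested or disjoint.

Let $\mathcal F$ be any family of nonempty, pairwise nested or disjoint subsets that contains $O$. For $B\in\mathcal F\setminus\{O\}$, let $B^+$ be its smallest strict superset in $\mathcal F$. Denote the mean of $B$ by $\mu_B$, and define
$$p_O:=\mu_O,\qquad p_B:=w_B\mu_B+(1-w_B)p_{B^+},\qquad k_B:=\Big\lfloor\frac{\#B}h\Big\rfloor-\sum_{E^+=B}\Big\lfloor\frac{\#E}h\Big\rfloor .$$
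The $k_B$ are nonnegative, and their sum over all members of $\mathcal F$ contained in a given $B\in\mathcal F$ is $\lfloor\#B/h\rfloor$. Let $L_{\mathcal F}$ be the $r$-element multiset containing each $p_B$ with multiplicity $k_B$.

Deleting a member of weight zero does not change $L_{\mathcal F}$. So $L:=L_{\mathcal F}$ is the same for all families $\mathcal F$ that contain every set of positive weight. For fixed $\mathcal F$, this condition defines a closed set of data on which $L_{\mathcal F}$ is continuous. Finitely many such closed sets cover all data, so $L$ is continuous. Its equivariance is clear.

Now start with $B=I$, and add a nearest outside observation as long as $w_B<1$. Each step multiplies $b(B)$ by at most $1+1/n$. We end with a set $B\supseteq I$ such that $w_B=1$ and $\operatorname{diam}B\le3n\operatorname{diam}I$. All $p_E$ with $E\subseteq B$ lie in the convex hull of $B$, and their total multiplicity is $\lfloor\#B/h\rfloor\ge1$. □

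### 5.2 Proof of Theorem 2.2

We first prove (a). Put $r:=\rho+1$ and $h:=\lfloor n/r\rfloor$. If $h=0$, there is nothing to prove. Suppose that $n-h$ replacements do not cause breakdown at $S$. Fix an $h$-element subset $I\subseteq S$. Then there is a constant $C\ge\max_{x\in I}\|x\|$ such that
$$\min_j\|\mathbf m_j(O)\|\le C\qquad\text{for all }O\supseteq I.\tag{5}$$

Put $z:=(2C+2)\zeta$. For $y\in F(r)$, let $O(y)$ consist of the $r$ disjoint sets $I+z_i(y)$ and $n-rh$ further fixed points. Since $z$ is bounded, these further points can be chosen outside all the translates. Then $O(y)\in\mathcal S_n$ depends continuously and symmetrically on $y$.

The set $O(y)-z_i(y)$ contains $I$. By (5) and translation equivariance, some $\mathbf m_j(O(y))$ lies within distance $C$ of $z_i(y)$. Lemma 3.1 with $b=1$ gives $N\ge\nu(\rho+1)$, contrary to the definition of $\rho$.

We now prove (b). Put $h:=\lfloor n/(\rho+1)\rfloor+1$. Then $r:=\lfloor n/h\rfloor$ satisfies $1\le r\le\rho$, so $N\ge\nu(r)$. If $h\ge2$, that is, if $n>\rho$, let $t(O)>0$ be the least diameter of an $h$-element subset of $O$. If $h=1$, let $t(O):=1$. With the maps of Theorem 4.1 and Lemma 5.1, define
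$$\mathbf m_j(O):=t(O)\,f_j\big(L(O)/t(O)\big).$$
This estimate is continuous and has the stated equivariance.

If at most $n-h$ observations are replaced, then $O$ contains an $h$-element subset $I$ of $S$. Some $\mathbf m_j(O)$ then lies within distance
$$3n\operatorname{diam}S+r\sqrt d\,\max\{1,\operatorname{diam}S\}$$
of $I$. So breakdown requires at least $n-h+1=n-\lfloor n/(\rho+1)\rfloor$ replacements. Together with (a), this gives equality. □

### 5.3 Remark

Without continuity, the maximum is $1-\frac1n\lfloor\frac n{N+1}\rfloor$. It is attained by listing $L(O)$ in lexicographic order, with $h=\lfloor n/(N+1)\rfloor+1$ and repetitions if necessary. It cannot be exceeded, because $N+1$ distant translates of $I$ need $N+1$ different components.

## 6 The breakdown value under additional constraints

The gain from the digit sums is lost if the estimate is required to be uniformly continuous, for instance Lipschitz. The proof uses an induction on prime factors in the manner of Alon [2].

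### 6.1 Theorem

Every uniformly continuous, translation equivariant estimate satisfies, at every $S\in\mathcal S_n$,
$$\epsilon_N(\mathbf m,S)\le1-\frac1n\Big\lfloor\frac n{\lceil N/d\rceil+1}\Big\rfloor .$$

**Proof.** The estimate extends, uniformly continuously, to all $n$-element multisets. Moving the points along straight lines shows that, for some constant $c$,
$$\|\mathbf m_j(O)-\mathbf m_j(O')\|\le c\,\big(1+\operatorname{dist}(O,O')\big).$$
Put $b_0:=\lceil N/d\rceil+1$ and $h:=\lfloor n/b_0\rfloor$. If the assertion fails, then $h\ge1$ and (5) holds for an $h$-element set $I$. By continuity, (5) also holds for multisets.

We claim that for each $b\le b_0$ there is a constant $C_b$ with the following property. Whenever $O$ contains $b$ copies of $I$, at least $d(b-1)+1$ components of $\mathbf m(O)$ have norm at most $C_b$.

For $b=1$ this is (5). Otherwise write $b=pa$ with $p$ prime. On $F(p)$, put $z:=(2C_a+2)\zeta$, and let $R$ be a bound for all $\|z_i\|$. Obtain $O(y)$ from $O$ by replacing the $b$ copies of $I$ with $a$ copies of each of the sets $I+z_i(y)$, $i\in1..p$. Then $\operatorname{dist}(O,O(y))\le R$.

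By induction and translation equivariance, at least $d(a-1)+1$ components of $\mathbf m(O(y))$ lie within distance $C_a$ of each $z_i(y)$. Their indices belong to
$$\Lambda:=\{j\mid\|\mathbf m_j(O)\|\le C_b\},\qquad C_b:=C_a+R+c(1+R),$$
and this set does not depend on $y$. Since $\kappa(p)=p-1$, Lemma 3.1 gives
$$\#\Lambda\ge p\big(d(a-1)+1\big)+(d-1)(p-1)=d(b-1)+1 .$$
This proves the claim. For $b=b_0$ it yields $N\ge d\lceil N/d\rceil+1$, a contradiction. □

### 6.2 Remarks

(a) Let $d=2$ and $N=10$. As $n\to\infty$, the maximal breakdown value of a translation equivariant estimate tends to $10/11$. Among continuous estimates it tends to $6/7$, and among uniformly continuous ones it is at most $5/6$ in the limit.

(b) The bound of Theorem 6.1 is attained by order statistics if $d=1$, and by the coordinatewise median if $N\le d$. We do not know whether it is attained for all $d$ and $N$.

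(c) Translation equivariance cannot be strengthened to the componentwise affine equivariance of [10], Section 5, without losing the whole gain over $1/2$. Let $I\subseteq S$ have $\lfloor n/2\rfloor$ points. For a distant point $v$, let $O$ be $I\cup(2v-I)$, with $v$ added if $n$ is odd. Reflection in $v$ preserves $O$, so every affine equivariant component equals $v$. Hence $\epsilon_N\le\lfloor\frac{n+1}2\rfloor/n$ for such estimates, whether continuous or not.
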